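# The exponent 4/3 in the comparison of randomly started bisecting K-means and PDDP on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On infinitely many points filling an ellipse, bisecting K-means and Principal Direction Divisive Partitioning (PDDP) give the same split. We study how many points this agreement requires for $p$-dimensional Gaussian data whose two largest variances have a fixed ratio greater than one. PDDP finds the split orthogonal to the principal axis once $N/p\to\infty$. We prove that K-means, started from a uniformly random direction, finds it once $N\ge p^{4/3}\,\mathrm{polylog}\,p$, whatever the rest of the spectrum. The exponent is sharp when the ratio is below 2. For every such ratio and every $\beta\in(1,4/3)$, there are covariances for which K-means on $p^\beta$ points returns a split asymptotically uncorrelated with that of PDDP, even after polynomially many restarts.

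**Keywords:** K-means; principal direction divisive partitioning; random initialization; sample complexity

## 1. Introduction and problem statement

Consider the division of $N$ points of $\mathbb R^p$ into two clusters. Savaresi and Boley [10] compared two methods for this task, bisecting K-means and PDDP [2]. For infinitely many points in a planar ellipse, they showed that both cut orthogonally to the long axis. For finite data the K-means map is a step function with spurious stable equilibria. In their experiments with $p=100$, a typical random start did worse than PDDP, although $N$ was up to 50 times $p$.

This leaves the question of *how large the data set must be for a random start to reach the PDDP split*. We treat it for Gaussian data, for which the ellipsoid of [10] is a compactly supported substitute. The initial direction is uniformly random and independent of the data. Let $\lambda_1>\lambda_2$ be the two largest variances, with fixed ratio.

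- PDDP, alone or followed by K-means, finds the principal split when $N/p\to\infty$. This is routine (Proposition 1).
- Randomly started K-means finds it, up to a vanishing fraction of the points, in $O(\log^2p)$ iterations when $N\ge p^{4/3}\,\mathrm{polylog}\,p$. This holds for every spectrum. It follows from a spectrum-dependent bound, which for many spectra is nearly linear in $p$ (Proposition 2).
- If $\lambda_1/\lambda_2<2$, no exponent below $4/3$ suffices for all spectra, and polynomially many restarts do not help (Proposition 3).

The exponent has a simple heuristic explanation. Each point attracts its own centroid, and this resists relabelling like a friction of size up to $p/N$. Suppose the iteration lingers in a $d$-dimensional eigenspace below the top one. The principal component moves it at speed $d^{-1/2}$, and sampling noise moves it at speed $\sqrt{d/N}$. The sum can be as small as $N^{-1/4}$, which equals $p/N$ when $N=p^{4/3}$.

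Earlier analyses mainly concern mixtures. Chaudhuri, Dasgupta and Vattani [4] study a variant of 2-means on two spherical Gaussians. Lu and Zhou [8] require an informative start or, for a random start, a separation growing with the dimension. Wu and Zhou [14] obtain a nearly linear sample size for the smooth EM iteration with spherical noise. The attraction of a point to its own centroid is well known [12]. It is shown in [6,11] to freeze almost every partition when the dimension and noise are large. In our lower bound, by contrast, $N/p$ grows polynomially and the iteration moves a long way before it is trapped.

Our basic tool is Gaussian conditioning [1,3], which was used for random starts in [7,15]. The closest result in method is that of Zhang [15], who proves that $p^{3/2}\,\mathrm{polylog}\,p$ samples suffice for a discontinuous iteration in phase retrieval. We know of no earlier sharp exponent for randomly started K-means with general covariance.

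Section 2 describes the algorithms and the probabilistic tools. Section 3 proves the upper bound, and Section 4 the lower bound.

## 2. Bisecting K-means and PDDP

Let $x_1,\dots,x_N$ be independent draws from a Gaussian law whose covariance $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$. After a rigid motion, the mean is zero and $\Sigma$ is diagonal. We write $x(k)$ for the $k$-th coordinate of a vector and $\bar x$ for the centroid of the data. The centered data matrix is $G\Sigma^{1/2}$, where $G=PG_0$, the $N\times p$ matrix $G_0$ is standard Gaussian, and $P=I-\mathbf 1\mathbf 1^T/N$.

A split is a vector $s\in\{\pm1\}^N$, with mean $\bar s$. Put
$$b(s)=G^Ts/N,\qquad E(s)=\frac{b(s)^T\Sigma\, b(s)}{1-\bar s^2}.$$
The two centroids are $\bar x\pm\Sigma^{1/2}b(s)/(1\pm\bar s)$. The split reduces the within-cluster sum of squares by $NE(s)$, so we call $E$ the *gain*. Let $\operatorname{err}(s)\in[0,1/2]$ be the fraction of labels on which $s$ differs from the *principal split* $(\operatorname{sign}x_i(1))_i$, up to a global sign.

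**Bisecting K-means: the algorithm.**

*Step 1.* Draw a standard Gaussian $z\in\mathbb R^p$ independently of the data, and take the centers $\bar x\pm z$.

*Step 2.* Assign every point to the nearer center.

*Step 3.* Move the centers to the centroids of the two clusters, and return to Step 2.

**Bisecting K-means: remarks.** With $b_t=b(s_t)$ and $\nu_t=|\Sigma b_t|$, the successive splits obey
$$s_t=\operatorname{sign}h_t,\quad h_t=Ga_t+\theta_t\mathbf 1,\quad a_{t+1}=\frac{\Sigma b_t}{\nu_t},\quad \theta_{t+1}=\frac{E(s_t)\bar s_t}{\nu_t}. \tag{1}$$
Here $a_0=\Sigma^{1/2}z/|\Sigma^{1/2}z|$ and $\theta_0=0$. The sequence is eventually constant, and its last value is the output.

**PDDP: the algorithm.** Split by the sign of $\langle x_i-\bar x,\hat u\rangle$, where $\hat u$ is the top eigenvector of the sample covariance. Starting K-means from PDDP amounts to replacing $z$ by $\hat u$.

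Throughout, $c=\sqrt{2/\pi}$, $\rho=p/N$, and $p$ is large. *Overwhelming* probability means $1-O(p^{-k})$ for every $k$. We use three standard facts [13].

- *VC inequality.* For $n$ independent points and a class of sets of VC dimension $V$, the largest deviation of a frequency from its mean has expectation at most $C\sqrt{V/n}$. It exceeds its expectation by $u/\sqrt n$ with probability at most $\exp(-2u^2)$.
- *Quadratic forms.* If $w,w'$ are equal or independent standard Gaussian vectors and $u\ge1$, then $\langle w,Rw'\rangle$ is within $u\|R\|_F$ of its mean with probability at least $1-2\exp(-u/C)$.
- *Singular values.* An $n\times m$ standard Gaussian matrix $Z$ satisfies $\big||Z^Tx|-\sqrt m|x|\big|\le(\sqrt n+u)|x|$ for all $x$, with probability at least $1-2\exp(-u^2/2)$.

For an $N\times m$ matrix with $N\le p^4$, the last fact and a union bound give, with overwhelming probability,
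$$\big||Z^Tx|-\sqrt m\,|x|\big|\le 2\sqrt n\,(\log p)|x|\quad\text{for all }n\text{ and all }n\text{-sparse }x. \tag{2}$$

### 2.1. Uniform estimates and the behavior of PDDP

**Lemma 1.** Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $m\le V\le N$. With probability at least $1-C\exp(-V)$, every $\psi:\mathbb R^m\to\{-1,0,1\}$ determined by membership in $k$ halfspaces satisfies
$$\Big|\frac1N\sum_i\psi(\zeta_i)(1,\zeta_i)-\mathbb E\,\psi(\zeta)(1,\zeta)\Big|\le C_k\sqrt{(V/N)\log(eN/V)}.$$

*Proof.* Boolean combinations of $k+1$ halfspaces have VC dimension $O_k(m)$, so their frequencies are accurate to $C_k\sqrt{V/N}$. For a unit vector $v$, truncate $\langle v,\zeta\rangle$ at $M=2\sqrt{\log(eN/V)}$ and integrate over its level sets. This gives the stated bound for the truncated part.

The remainder is controlled by $N^{-1}\sum_i(|\langle v,\zeta_i\rangle|-M)_+$, whose mean is at most $V/N$. Its largest deviation over $v$ has expectation at most $C\sqrt{m/N}$, by symmetrization and contraction. That deviation is $N^{-1/2}$-Lipschitz in the data, so Gaussian concentration finishes the proof. ∎

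Put $\eta=C_0\sqrt{\rho\log(e/\rho)}$, with $C_0$ a large absolute constant.

**Lemma 2.** Suppose $\lambda_2\le(1-\gamma)\lambda_1$ and $\eta\le\gamma/100$. With probability at least $1-C\exp(-p)$, for every initial direction and every $t$,
$$|\theta_t|\le10\eta,\qquad |b_t-ca_t|\le2\eta,\qquad|\theta_{t+1}|\le|\bar s_t|\le 9\eta.$$
On the same event, if $|a_{t_0}(1)|\ge12\eta/\gamma$, then for $t\ge t_0$,
$$\operatorname{err}(s_t)\le C\Big(\frac{\exp(-\gamma(t-t_0)/2)}{|a_{t_0}(1)|}+\frac\eta\gamma\Big).$$

*Proof.* Apply Lemma 1 to the rows of $G_0$. It gives $|\bar s_t|\le c|\theta_t|+\eta$ and $|b_t-c\exp(-\theta_t^2/2)a_t|\le\eta$. By (1), $|\theta_{t+1}|\le|\bar s_t||b_t|/(1-\bar s_t^2)$. The first assertions follow by induction.

Let $\tau_t$ be the tangent of the angle between $a_t$ and the first axis. If $|a_t(1)|\ge12\eta/\gamma$, then
$$\tau_{t+1}\le(1-\gamma)\frac{\tau_t|a_t(1)|+3\eta}{|a_t(1)|-3\eta}\le(1-\gamma/2)\tau_t+3\eta .$$
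Hence $\tau_{t+1}\le\max(\tau_t,6\eta/\gamma)$, and the condition persists. Finally, $\operatorname{err}(s_t)\le C(\tau_t+\eta)$ by Lemma 1. ∎

**Proposition 1.** *For Gaussian data, let $p\to\infty$ and $N/p\to\infty$, with $\lambda_2/\lambda_1$ bounded away from 1. Then PDDP, and K-means started from PDDP, give $\operatorname{err}=o(1)$ and $E=(2/\pi+o(1))\lambda_1$ with overwhelming probability.*

*Proof.* The sample covariance is within $C\lambda_1\sqrt\rho$ of $\Sigma$ in operator norm. Hence $|\hat u(1)|\to1$, and Lemma 2 applies with $t_0=0$. ∎

A random start may have $|a_0(1)|\approx p^{-1/2}$, so Lemma 2 alone would require about $p^2$ points.

### 2.2. A Gaussian description of the trajectory

Let $p\le N\le p^4$ and $\log p\le L\le p^{1/20}$, and fix a horizon $H\le L^2$. We write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le L^Cy$. For vectors, $|x|$ is the Euclidean norm.

Apply Gram–Schmidt to $a_0,\dots,a_H$ and to $Ps_0,\dots,Ps_H$. Call the results $q_0,\dots,q_H$ and $r_0,\dots,r_H$, using the zero vector in case of linear dependence.

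**Lemma 3.** On an enlarged probability space there are independent standard Gaussian vectors $g_j\in\mathbb R^N$ and $w_j\in\mathbb R^p$, independent of $z$, with the following property. Put $\Gamma=\sum_jg_jq_j^T$ and $W=\sum_jw_jr_j^T$. With overwhelming probability, for all $t\le H$,
$$Ga_t=\Gamma a_t+W^Ta_t+\tilde O(1),\qquad Ga_t-\Gamma a_t\in\operatorname{span}(\mathbf 1,s_0,\dots,s_{t-1}), \tag{3}$$
$$b_t=\frac{Ws_t+\Gamma^Ts_t}{N}+\tilde O(N^{-1/2}),\qquad b_t-\frac{Ws_t}N\in\operatorname{span}(a_0,\dots,a_t). \tag{4}$$

*Proof.* The recursion (1) reveals $Gq_0,G^Tr_0,Gq_1,\dots$ in turn, and each query is determined by $z$ and the earlier answers. Given those answers, the unexplored block of $G$ is standard Gaussian. Define $g_j$, or $w_i$, as the new part of the answer, completed by independent Gaussian noise in the remaining directions. For nonzero queries,
$$Gq_j=\Pi_jg_j+\sum_{i<j}\langle w_i,q_j\rangle r_i,\qquad G^Tr_i=\Pi_i'w_i+\sum_{j\le i}\langle g_j,r_i\rangle q_j .$$
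Here $\Pi_j$ projects away from $\mathbf 1,r_0,\dots,r_{j-1}$, and $\Pi_i'$ projects away from $q_0,\dots,q_i$. This proves both statements about spans.

The errors $Gq_j-g_j-W^Tq_j$ and $G^Tr_i-w_i-\Gamma^Tr_i$ involve only the coefficients $\langle g_j,\mathbf 1\rangle/\sqrt N$, $\langle g_j,r_i\rangle$ with $i<j$, and $\langle w_i,q_j\rangle$ with $j\le i$. Each is standard normal or zero given the past. Thus these errors are $\tilde O(1)$. Since $|Ps_t|\le\sqrt N$ and $\Gamma^T\mathbf 1=\tilde O(\sqrt N)$, the estimates follow. ∎

We record some consequences, all valid with overwhelming probability. All entries of $z,g_j,w_j$ are at most $L$ in absolute value. Hence $\|W\|\lesssim\sqrt p$, and each coordinate of $Ws_t/N$ is $\tilde O(N^{-1/2})$. For polynomially many deterministic diagonal matrices $R$,
$$W^TRz=\tilde O(|Rz|),\qquad W^TRWs_t=(\operatorname{tr}R)Ps_t+\tilde O\big(\sqrt{N\operatorname{tr}R^2}\big). \tag{5}$$

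The vectors $\zeta_i=(g_0(i),\dots,g_H(i))$ are independent and standard Gaussian, and $|\zeta_i|\lesssim1$. We identify a vector in the span of the $q_j$ with its coefficients, so that $(\Gamma a)(i)=\langle\zeta_i,a\rangle$. By Lemma 1, a slab of width $u$ contains a fraction $\tilde O(u+N^{-1/2})$ of the $\zeta_i$.

Suppose now that $h_t=\Gamma a_t+\theta\mathbf 1+h'+h''$, with $\|h'\|_\infty\le S$ and $|h''|\le S'\sqrt N$. At most a fraction $S'^{2/3}$ of the entries of $h''$ exceed $S'^{2/3}$ in absolute value. Therefore the fraction $\varphi$ of labels on which $s_t$ differs from $\operatorname{sign}(\Gamma a_t+\theta\mathbf 1)$ satisfies
$$\varphi\lesssim S+S'^{2/3}+N^{-1/2},\qquad b_t=c\exp(-\theta^2/2)\,a_t+\frac{Ws_t}N+\tilde O(\varphi+N^{-1/2}). \tag{6}$$
The second estimate follows from (4) and Lemma 1.

## 3. Theoretical results for large data sets

Normalize $\lambda_1=1$, and set
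$$D_t=\sum_{k\ge1}\lambda_k^{2t+1},\qquad D_t'=\sum_{k\ge2}(\lambda_k/\lambda_2)^{2t+1},\qquad N_*(\Sigma)=p\,\sup_{t\ge0}\min\Big(\sqrt{D_t},\frac p{D_t'}\Big).$$
Since $1\le D_t\le2D_t'$ and $D'_t\le p$, we have
$$p\le N_*(\Sigma)\le2^{1/3}p^{4/3}.$$

In this section $L=\max(\log p,1/(1-\lambda_2))$ and $N\ge L^AN_*(\Sigma)$. Here $A=100B$, and $B$ is a large absolute constant. The exponents hidden in $\lesssim$ do not depend on $B$ or on the iteration number. Note that $\rho\le L^{-A}$.

**(a) *Reduction to the escape from the initial direction.*** Let $T$ be the first $t$ with $D_t\le L^{20}$. Since $D_t\le1+p\exp(-2t/L)$, we have $T\le L^2$. We work on the event that $|z(1)|\ge1/L$ and $\|z\|_\infty\le L$. By Lemma 2, it suffices to prove
$$|a_T(1)|\ge L^{-13}. \tag{7}$$

This is immediate if $T=0$. Otherwise $L^{20}<p$. If also $N>p^4$, then $|a_0(1)|\ge L^{-2}p^{-1/2}\ge12L\eta$, and Lemma 2 applies from the start. So assume $T\ge1$ and $N\le p^4$, and use Lemma 3 with $H=T$.

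Put
$$m_t=\sqrt{D_{t+1}/D_t},\qquad\pi_t(k)=\lambda_k^{2t+1}/D_t,\qquad y_0=\Sigma^{1/2}z/\sqrt{D_0}.$$
Given $y_t$, let $\omega_t=|y_t|\exp(\theta_t^2/2)/c$ and $\xi_t=\omega_tWs_t/N$. Define $e_t$ and $y_{t+1}$ by
$$\omega_tb_t=y_t+\xi_t+e_t,\qquad y_{t+1}=m_t^{-1}\Sigma(y_t+\xi_t+e_t). \tag{8}$$
Then $y_t$ is a positive multiple of $a_t$, and $e_t\in\operatorname{span}(y_0,\dots,y_t)$ by (4).

Without $\xi_t$ and $e_t$, Eq. (8) is the power method, with solution $y_t^\circ(k)=\sqrt{\pi_t(k)}\,z(k)$. For $t<T$, the variance of $|y_t^\circ|^2$ is at most $2L^{-20}$. Outside an event of probability $O(L^{-8})$, we therefore have $\big||y_t^\circ|-1\big|\le L^{-5}$ for all $t<T$.

**(b) *The induction hypothesis.*** The ratios $\varrho_n=\operatorname{tr}\Sigma^{n+1}/\operatorname{tr}\Sigma^n$ are nondecreasing, and $m_t^2=\varrho_{2t+1}\varrho_{2t+2}$. Hence the numbers
$$\kappa_0=\rho,\qquad\kappa_t=\frac{D_0}{Nm_{t-1}}$$
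are nonincreasing and at least $D_0/N$. They measure the friction at step $t$.

Let $\kappa_*=L^{-2B}D_0^{-1/2}$. Call $t$ *easy* if $\kappa_t+N^{-1/3}\le\kappa_*$, and *hard* otherwise. All hard steps precede all easy ones. At a hard step,
$$N^{-1/3}\le4L^{4B}\kappa_t. \tag{9}$$
Indeed, if $N^{-1/3}\ge\kappa_t$, then $2N^{-1/3}>\kappa_*$, which gives $D_0/N>L^{-4B}N^{-1/3}/4$.

We prove by induction on $t<T$ that
$$\begin{cases}e_t=\sum_{l\le t}\varepsilon_{tl}y_l\ \text{ with }\sum_l|\varepsilon_{tl}|\le L^{-B}&\text{if }t\text{ is hard},\\ |e_t|\le L^B\kappa_*&\text{if }t\text{ is easy}.\end{cases} \tag{10}$$
At a hard step, $|e_t|$ may be much larger than $|y_t(1)|$. The first line says that $e_t$ is nevertheless too small in that coordinate to stop its growth.

**(c) *Comparison with the power method.*** Let $t\le T$, and assume (10) at all earlier times. A *monomial of order $t$* is a diagonal matrix
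$$R=\Sigma^l/(m_{i_1}\cdots m_{i_l}),\qquad 0\le i_1<\dots<i_l=t-1 .$$
Write $R(k)$ for its diagonal entries. Since $m_{i_n}\ge m_{n-1}$,
$$R(k)^2\pi_0(k)\le\pi_l(k),\qquad\|R\|^2\le D_0/D_t,\qquad\operatorname{tr}R\le N\kappa_t,\qquad\operatorname{tr}R^2\le N\kappa_t. \tag{11}$$
For the last two bounds, write $\operatorname{tr}\Sigma^n=D_0\varrho_1\cdots\varrho_{n-1}$. Then use $m_{n-1}\ge\varrho_n$, $m_{n-1}^2=\varrho_{2n-1}\varrho_{2n}$ and $m_{t-1}\ge\varrho_{2l-1}$.

Substitute the first line of (10) into (8) and unroll the recursion. This gives
$$y_t=y_t^\circ+\sum_R\alpha_RRy_0+\sum_{R}\sum_{j<t}\beta_{Rj}R\big(\xi_j+1_{\{j\text{ easy}\}}e_j\big), \tag{12}$$
where $R$ runs over monomials of order $t$. The coefficients satisfy
$$\sum|\alpha_R|\le(1+L^{-B})^t-1\lesssim L^{-B},\qquad\sum|\beta_{Rj}|\le t(1+L^{-B})^t\lesssim1 .$$

Inductively $1\le\omega_j\le2$ for $j<t$, so each coordinate of $\xi_j$ is $\tilde O(N^{-1/2})$. By (11), $|Ry_0|\le L$ and $|R\xi_j|\lesssim\sqrt\rho$. For easy $j$, also $|Re_j|\le L^{-B}D_t^{-1/2}$. Using the bound on $\|R\|$ in the first coordinate, we obtain
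$$|y_t-y_t^\circ|\lesssim L^{-B},\qquad y_t(1)=z(1)D_t^{-1/2}\big(1+\tilde O(L^{-B})\big). \tag{13}$$

For $t=T$ this proves (7). For $t<T$ it gives $|y_t|=1+O(L^{-5})$, and hence $1\le\omega_t\le2$. It remains to prove (10) at time $t<T$.

**(d) *The size of the friction.*** Apply $W^T$ to (12), using (5) and (11).

- The terms coming from $y_0$, including $y_t^\circ$, give $\tilde O(1)$.
- Each $R\xi_j$ gives a vector of sup norm $O(\kappa_t)$, plus $\tilde O(1)$.
- Each $Re_j$ with $j$ easy gives $\tilde O(\sqrt{N\kappa_t}\,L^B\kappa_*)$.

If $t$ is easy, (3) and (6) yield $|e_t|\lesssim\kappa_*+(L^{2B}\kappa_*^3)^{1/3}$. This proves (10) for large $B$.

From now on $t$ is hard, and so are all earlier steps. By (6) and (9), for $j\le t$, the vector $s_j$ differs from $\operatorname{sign}(\Gamma a_j+\theta_j\mathbf 1)$ on a fraction $\tilde O(L^{4B}\kappa_j)$ of the labels, and
$$|e_j|\lesssim L^{4B}\kappa_j. \tag{14}$$
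Thus $|\theta_{j+1}|\le|\bar s_j|\le c|\theta_j|+\tilde O(L^{4B}\rho)$. Since $c<1$, both $\theta_j$ and $\bar s_j$ are $\tilde O(L^{4B}\rho)$. Lemma 1 now gives
$$N^{-1}\langle Ps_i,Ps_j\rangle=\tfrac2\pi\arcsin\langle a_i,a_j\rangle+\tilde O(L^{4B}\rho),\qquad i,j\le t. \tag{15}$$
Also $\langle a_i,a_j\rangle\ge-L^{-5}$, by (13) and $\langle y_i^\circ,y_j^\circ\rangle\ge0$.

**(e) *A description by coordinates.*** The vectors $\vartheta_k=(z(k),w_0(k),\dots,w_T(k))$ are independent and standard Gaussian. Define vectors in $\mathbb R^{T+2}$ by
$$\Xi_j=\frac{\omega_j}N\big(0,\langle r_0,s_j\rangle,\dots,\langle r_T,s_j\rangle\big),\qquad Q_0(\lambda)=\big(\sqrt{\lambda/D_0},0,\dots,0\big),$$
$$Q_{j+1}(\lambda)=\frac\lambda{m_j}\Big(Q_j(\lambda)+\sum_{l\le j}\varepsilon_{jl}Q_l(\lambda)+\Xi_j\Big),\qquad j<t. \tag{16}$$
Then $\xi_j(k)=\langle\Xi_j,\vartheta_k\rangle$ and $y_j(k)=\langle Q_j(\lambda_k),\vartheta_k\rangle$. Moreover $\langle\Xi_i,\Xi_j\rangle=\omega_i\omega_j\langle Ps_i,Ps_j\rangle/N^2$.

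These coefficients depend on the data, so we need a uniform estimate. Fix a deterministic set $I$ of at least $L^{18}$ coordinates. With probability $1-O(L^{-6})$, *every* vector $Q$ of polynomials in $\sqrt\lambda$ of degree at most $2T+1$ satisfies
$$|\langle Q(\lambda_k),\vartheta_k\rangle|\ge|Q(\lambda_k)|/4\quad\text{for at least half of the }k\in I. \tag{17}$$
Indeed, for fixed $Q$ each inequality has probability at least $0.8$. The functions $\langle Q(\lambda),\vartheta\rangle^2-|Q(\lambda)|^2/16$ lie in a vector space of dimension $O(L^6)$, so their sign sets have VC dimension $O(L^6)$ [5]. The VC and Markov inequalities give (17). We shall use it for $T+1$ deterministic sets.

**(f) *The iteration keeps moving.*** We claim that
$$|a_j-a_i|\ge\delta:=L^{A/3}\rho\qquad(i<j\le t). \tag{18}$$
By the assumption on $N$, either $D_i^{-1/2}\ge L^A\rho$ or $D_i'/N\ge L^A\rho^2$.

In the first case, the principal component provides the motion. We have $D_j\le1+\lambda_2^2D_i\le(1-1/L)D_i$. Hence (13) gives $|a_j(1)-a_i(1)|\gtrsim D_i^{-1/2}$, which proves (18).

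In the second case, the noise provides it. Let
$$I_i=\big\{k\ge2:\ \pi_i(k)\ge L^{-3}\max\big(1/p,\pi_0(k),\dots,\pi_T(k)\big)\big\}.$$
Its complement has $\pi_i$-mass at most $L^{-20}+(T+2)L^{-3}\le1/2$. For $k\ge2$ we have $\pi_i(k)\le\min(1/D_i',1/D_i)$, so $|I_i|\ge\max(D_i',L^{20})/2$.

Let $k\in I_i$. Jensen's inequality $D_i/p\ge(D_0/p)^{2i+1}$ gives $\pi_0(k)\ge L^{-3}/p$. By (11), every monomial then has $R(k)^2\lesssim p\,\pi_i(k)$. Unroll (16) as in (12). The first entry of $Q_i(\lambda_k)$ is $\sqrt{\pi_i(k)}(1+\tilde O(L^{-B}))$, and its other entries have norm $\tilde O(\sqrt{\rho\,\pi_i(k)})$. In particular, the first entry exceeds the norm of the others.

Put $\chi=|y_j|/|y_i|=1+O(L^{-5})$ and $R_l=\Sigma^{j-l}/(m_l\cdots m_{j-1})$. By (8),
$$|y_j|(a_j-a_i)=(R_i-\chi)y_i+\sum_{l=i}^{j-1}R_l\xi_l+\sum_{l=i}^{j-1}R_le_l.$$
Here $R_l(k)^2=\pi_j(k)/\pi_l(k)$. Since $\log\pi_l(k)$ is concave in $l$, we have $\pi_l(k)\ge\min(\pi_i(k),\pi_j(k))$, so $R_l(k)^2\le L^3$ on $I_i$. By (14), the last sum restricted to $I_i$ is $\tilde O(L^{4B}\rho)$.

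The first two terms have $k$-th coordinate $\langle Q(\lambda_k),\vartheta_k\rangle$, where
$$Q(\lambda_k)=(R_i(k)-\chi)Q_i(\lambda_k)+\Xi,\qquad\Xi=\sum_lR_l(k)\Xi_l .$$
The weights $R_l(k)$ are positive, and the correlations in (15) are at least $-O(L^{-5})$. Hence $|\Xi|\gtrsim R_i(k)N^{-1/2}$.

If $R_i(k)\le1/2$, the first entry of $Q(\lambda_k)$ has absolute value $\gtrsim p^{-1/2}$. Otherwise, let $X$ be that absolute value. Then
$$|Q(\lambda_k)|^2\ge X^2+(|\Xi|-X)_+^2\ge|\Xi|^2/2 .$$
In both cases $|Q(\lambda_k)|\gtrsim N^{-1/2}$. By (17),
$$|a_j-a_i|\ge L^{-C}\sqrt{D_i'/N}-L^{C+4B}\rho\ge\delta .$$

**(g) *The iterates are far from linearly dependent.*** By (18), $|\langle a_i,a_j\rangle|\le1-\delta^2/2$ for $i\ne j$. We use the Hadamard-power argument familiar from kernel matrices; compare [9].

The Taylor coefficients of $\arcsin$ are nonnegative, and of order $n^{-3/2}$ for odd $n$. Every entrywise power of the matrix $(\langle a_i,a_j\rangle)$ is positive semidefinite. For $n\ge2\delta^{-2}\log(2T+2)$, the $n$-th power is at least $I/2$ by diagonal dominance. So the matrix $(\arcsin\langle a_i,a_j\rangle)$ has least eigenvalue $\gtrsim\delta$. This dominates the error in (15), and therefore
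$$\Big|\sum_{l<t}x_l\Xi_l\Big|^2\gtrsim\frac\delta N\sum_lx_l^2\quad\text{for all real }x_l. \tag{19}$$

Choose $n$ to maximize $n\lambda_n$. Summing the harmonic series gives $n\lambda_n\ge D_0/(2L)$. Consequently,
$$n\ge L^{18},\qquad m_0^2\ge n\lambda_n^3/D_0\gtrsim\lambda_n^2,\qquad\pi_0(k)\gtrsim1/p\quad(k\le n).$$

Let $t\ge1$ and $k\le n$. At $\lambda=\lambda_k$, Eq. (16) expresses $(Q_0,\Xi_0,\dots,\Xi_{t-1})$ in terms of $(Q_0,\dots,Q_t)$. The matrix of this relation is triangular and invertible, with norm $\lesssim m_{t-1}/\lambda_n\lesssim n/(N\kappa_t)$.

Thus, for a unit vector $x\in\mathbb R^{t+1}$, the vector $Q=\sum_lx_lQ_l$ is a combination of $Q_0,\Xi_0,\dots,\Xi_{t-1}$ with coefficient norm $\gtrsim N\kappa_t/n$. The vector $Q_0$ is orthogonal to the $\Xi_l$ and has squared norm $\pi_0(k)\gtrsim\delta/N$. By (19), $|Q(\lambda_k)|^2\gtrsim(N\kappa_t/n)^2\delta/N$. Now (17) with $I=\{1,\dots,n\}$ gives
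$$\Big|\sum_{l\le t}x_ly_l\Big|^2\gtrsim\frac{N\delta}{n}\kappa_t^2\ge L^{A/3}\kappa_t^2 .$$
The final bound also holds for $t=0$, since $|y_0|\ge1/2$.

Recall that $e_t$ lies in the span of $y_0,\dots,y_t$. By (14), its coefficients satisfy $\sum_l|\varepsilon_{tl}|\le L^{C+4B-A/6}\le L^{-B}$. This completes the induction.

**Proposition 2.** *There are absolute constants $A,C$ with the following property. Let the data be Gaussian with any positive definite covariance such that $\lambda_1>\lambda_2$. Put $L=\max(\log p,\lambda_1/(\lambda_1-\lambda_2))$, and suppose $N\ge L^AN_*(\Sigma)$. Then, with probability at least $1-C/\log p$, K-means started from a uniformly random direction satisfies*
$$\operatorname{err}(s_t)\le C\Big(L\sqrt{\tfrac pN\log\tfrac{eN}p}+\tfrac1p\Big)\qquad\text{for all }t\ge CL^2 .$$
*In particular, $N\ge2L^Ap^{4/3}$ always suffices.*

*Proof.* Items (b)–(g) prove (7) in the case left open by (a). Lemma 2 with $\gamma=1/L$ then gives the bound. ∎

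If $\lambda_2=\dots=\lambda_p$, then $N_*\le2p$. If the main semi-axis is 1 and the others are evenly spread over the range $[0.05,0.95]$ used in [10], then $D_t'\ge p/(C(t+1))$ and $N_*=O(p\log p)$. The value $p^{4/3}$ is approached when about $p^{2/3}$ eigenvalues form a plateau below $\lambda_1$. We show next that such a plateau does trap the algorithm.

## 4. Theoretical results for smaller data sets

Fix $\lambda\in(1,2)$, $\beta\in(1,4/3)$, and $\alpha$ in the nonempty interval
$$\max(2\beta-2,\,3-2\beta)<\alpha<2-\beta. \tag{20}$$
Let $N=\lfloor p^\beta\rfloor$ and $d=\lfloor p^\alpha\rfloor$. For a large fixed integer $T$, define
$$\Sigma=\operatorname{diag}(\lambda,\underbrace{1,\dots,1}_{d-1},\underbrace{\varepsilon,\dots,\varepsilon}_{p-d}),\qquad\varepsilon^{T-1}=\rho\sqrt{d/p}. \tag{21}$$

Put $\tau=\sqrt{d/N}+d^{-1/2}\ge N^{-1/4}$ and $\rho'=(p-d)/N$. The number $\varepsilon$ is a negative power of $p$, with exponent of order $1/T$. By (20), for $T$ large enough,
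$$\tau\le\varepsilon^4\rho,\qquad\rho\le\varepsilon^{10}\sqrt{d/p},\qquad\varepsilon p>d .$$

We use Lemma 3 with $H=T+1$ and $L=\log p$. Hidden constants and logarithmic powers may now depend on $\lambda,\alpha,\beta,T$. Every event used in this section has overwhelming probability.

Write $a_t=v_t+u_t$, where $v_t$ consists of the first $d$ coordinates (the *head*) and $u_t$ of the others (the *tail*). Put $\xi_t=Ws_t/N$, and let $\varphi_t$ be the fraction of labels on which $s_t\ne\operatorname{sign}\Gamma a_t$. By (6),
$$b_t=ca_t+\xi_t+e_t,\qquad|e_t|\lesssim\varphi_t+N^{-1/2}. \tag{22}$$

### 4.1. The first iterations

By the span statement in (3), $s_t(i)=\psi(\zeta_i)$ for a decision tree $\psi$ using fewer than $2^{t+1}$ hyperplanes. Each hyperplane is normal to one of $a_0,\dots,a_t$. Gaussian integration by parts expresses $\mathbb E\,\zeta\psi(\zeta)$ as the sum of these normals, weighted by the Gaussian surface integrals of the jumps of $\psi$. By Lemma 1 and (4),
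$$b_t=\sum_{j\le t}c_{tj}a_j+\xi_t+\tilde O(N^{-1/2}),\qquad|c_{tj}|\le2^{t+1}. \tag{23}$$

We prove the following for $t\le T+1$.

1. For $j\le t$, we have $|v_t|\gtrsim|v_j|\gtrsim\sqrt{d/p}$ and $\operatorname{dist}(v_j,\mathbb Rv_t)\lesssim\tau$. Also $|v_t(1)|\lesssim d^{-1/2}|v_t|$.
2. Both $W^Tv_t/|v_t|$ and $W^Tu_t$ have the form $\sum_{j<t}k_jPs_j+\tilde O(1)$. The coefficients are $\tilde O(\tau)$ for the first and $\tilde O(\rho)$ for the second.
3. $|\theta_t|+|\bar s_t|\lesssim\tau$ and $\varphi_t\lesssim\rho$.

Assertions 1 and 2 hold at $t=0$, by the definition of $a_0$ and (5).

**(a) *The labels.*** Assume assertion 2 at time $t$, and assertion 3 at earlier times. Since $|\theta_t|\le|\bar s_{t-1}|$ for $t\ge1$, Eq. (3) gives
$$h_t=\Gamma a_t+\sum_{j<t}k_{tj}s_j+\tilde O(\tau)\mathbf 1+\tilde O(1),\qquad k_{tj}=\tilde O(\rho).$$
Thus $\varphi_t\lesssim\rho$ by (6).

Define recursively $\psi_t(\zeta)=\operatorname{sign}\big(\langle\zeta,a_t\rangle+\sum_{j<t}k_{tj}\psi_j(\zeta)\big)$. These functions are odd almost everywhere. Inductively, $s_t(i)=\psi_t(\zeta_i)$ for all but $\tilde O(\tau N)$ indices. Indeed, a new exception either lies in one of $2^t$ slabs of width $\tilde O(\tau)$, or is one of the $\tilde O(\tau^{-2})$ indices where the last error term exceeds $\tau$. Lemma 1 gives $|\bar s_t|\lesssim\tau$.

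**(b) *The next direction.*** Assume assertions 1–3 up to time $t$. By (22), the head of $b_t$ is $cv_t+\tilde O(\rho)$, and $\rho$ is polynomially smaller than $|v_t|$. So $\nu_t|v_{t+1}|$ is comparable to $|v_t|$. Since $\varepsilon/2\le\nu_t\le2$, we get $|v_{t+1}|\gtrsim|v_t|$.

Divide the head of (23) by $\nu_t|v_{t+1}|$. As $N^{-1/2}/|v_t|\lesssim d^{-1/2}$, the first coordinate of the result is $\tilde O(d^{-1/2})$. Multiplication by $\Sigma$ changes only that coordinate of the head. Hence $|v_{t+1}(1)|\lesssim d^{-1/2}|v_{t+1}|$, and
$$\frac{v_{t+1}}{|v_{t+1}|}=\sum_{j\le t}c_j'\frac{v_j}{|v_j|}+c''\frac{\xi_t^{\rm head}}{|v_t|}+\tilde O(d^{-1/2}),\qquad c_j',c''=\tilde O(1).$$
Since $|\xi_t^{\rm head}|\lesssim\tau$, the angle between $v_t$ and $v_{t+1}$ is $\tilde O(\tau/|v_t|)$. This proves assertion 1.

On head vectors, $W^T$ has norm $\tilde O(\sqrt d)$. By (5), $W^T\xi_t^{\rm head}=(d/N)Ps_t+\tilde O(\sqrt{d/N})$. Since $d/(N|v_t|)\lesssim\tau$, the last display gives assertion 2 for the head. For the tail, use (23) together with
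$$u_{t+1}=(\varepsilon/\nu_t)\,b_t^{\rm tail},\qquad W^T\xi_t^{\rm tail}=\rho'Ps_t+\tilde O(1),\qquad\|W\|\lesssim\sqrt p. \tag{24}$$

### 4.2. The speed falls below the friction

Put $U_t=\varepsilon^t\sqrt{\varepsilon p/d}$, so that $U_{T-1}=\sqrt\varepsilon\,\rho$. Let $t_0$ be the first time with $U_{t_0}\le\varepsilon$. Then $U_{t_0}>\varepsilon^2$ and $t_0\le T-8$.

The tail of $b_t$ is $cu_t+\tilde O(\sqrt\rho)$, and $\sqrt\rho\le\varepsilon^5$. By induction, $|u_t|/|v_t|=(1+o(1))U_t$ for $t\le t_0+1$. From $t_0$ on, $|u_t|\le2\varepsilon$ and $\nu_t=c+O(\varepsilon)$.

**(a) *The friction.*** Let $[S,S']$ denote a sum of two vectors, one of sup norm $\tilde O(S\rho)$ and one of Euclidean norm $\tilde O(S'\rho^{3/2}\sqrt N)$. By Subsection 4.1,
$$h_t=\Gamma a_t+W^Tu_t+[\varepsilon^4,\varepsilon^4].$$
If $W^Tu_t=[S,S']$ with $S,S'\ge\varepsilon^2$, then $\varphi_t+|e_t|\lesssim(S+S'^{2/3})\rho$ by (6). By (22) and (24),
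$$W^Tu_{t+1}=\frac\varepsilon{\nu_t}\Big(\rho'Ps_t+cW^Tu_t+\tilde O(\sqrt p\,|e_t|+1)\Big).$$
At times $t_0,t_0+1,t_0+2$, the vector $W^Tu_t$ is therefore of type $[1,\varepsilon^2]$, $[\varepsilon,\varepsilon]$ and $[\varepsilon,\varepsilon^{5/3}]$, respectively. With $\kappa=\varepsilon\rho'/c$, it follows that for $t_0+3\le t\le T+1$,
$$h_t=\Gamma a_t+\kappa s_{t-1}+[\varepsilon^2,\varepsilon^2],\qquad\varphi_t\lesssim\varepsilon\rho. \tag{25}$$

**(b) *The speed.*** For $t\ge t_0$, let $\Delta_t=|u_{t+1}-u_t|$ and $\varphi=\varphi_t+\varphi_{t+1}+\tau$. The heads $v_t,v_{t+1}$ make an angle $\tilde O(\tau)$, and their lengths differ by $O(\varepsilon\Delta_t)$. Hence $|v_{t+1}-v_t|\lesssim\tau+\varepsilon\Delta_t$.

A fraction $\tilde O(\Delta_t+\varphi)$ of the labels changes between $s_t$ and $s_{t+1}$, so $|\xi_{t+1}-\xi_t|\lesssim\sqrt{\rho(\Delta_t+\varphi)}$. Now use (22) and (24), noting that $|b_t^{\rm tail}|=O(\varepsilon)$ and $|\nu_{t+1}-\nu_t|\le2|b_{t+1}-b_t|$. We get
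$$\Delta_{t+1}=(1+o(1))\varepsilon\Delta_t+\varepsilon\,\tilde O\big(\sqrt{\rho(\Delta_t+\varphi)}+\varphi\big).$$

Initially $\Delta_{t_0}=(1+o(1))U_{t_0}$. For $t\le T-2$ we have $U_t\ge\rho/\sqrt\varepsilon$, so the error term is negligible. Thus $\Delta_t=(1+o(1))U_t$ up to $t=T-1$. One more step gives
$$|a_T-a_{T-1}|=(1+o(1))\sqrt\varepsilon\,\rho,\quad|v_T-v_{T-1}|\lesssim\varepsilon^{3/2}\rho,\quad|a_{T+1}-a_T|\lesssim\varepsilon^{5/4}\rho. \tag{26}$$
The speed passes in one iteration from far above $\kappa$ to far below it.

### 4.3. The points that can still change cluster

Put $\sigma=s_T$, $n=\lceil\varepsilon^{9/8}p\rceil$, $f=n/N$ and $\chi=\varepsilon^{5/4}\rho$. Then $\chi\ll f\ll\kappa$, with polynomially large ratios. Define the margins $\mu_i=\sigma_ih_{T+1}(i)$. For a set $F$ of $n$ indices, let
$$X_F=\frac cN\sum_{i\in F}\mu_i,\qquad V_F=\frac1N\sum_{i\in F}\sigma_i(G_{i1},\dots,G_{id},1)\in\mathbb R^{d+1}.$$
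We show that, uniformly in $F$,
$$X_F\ge f^2/30,\qquad X_F\ge2|V_F|^2-o(f^2). \tag{27}$$
The factor 2 reflects the fact that friction has halved the density of small margins.

**(a) *Simplifying the margins.*** Let $\tilde\mu_i=\sigma_i\langle\zeta_i,a_T\rangle+\kappa$. By (25) and (26), $\mu-\tilde\mu=[\varepsilon^{5/4},\varepsilon^2]$. Any vector $x$ of this type satisfies
$$N^{-1}\sum_{i\in F}|x(i)|\lesssim f\chi+\sqrt f\,\varepsilon^2\rho^{3/2}\lesssim\varepsilon^{1/8}f^2 .$$
So we may replace $\mu$ by $\tilde\mu$.

Let $x$ now be the error term of (25) at time $T$. Since $\sigma_ih_T(i)\ge0$,
$$\tilde\mu_i\ge\kappa\big(1-\sigma_is_{T-1}(i)\big)-|x(i)| .$$
In particular, the negative parts of the $\tilde\mu_i$ sum over $F$ to $o(Nf^2)$.

Call $i$ *exceptional* if its error in (25) exceeds $\chi$ in absolute value at time $T-1$ or $T$. There are $\tilde O(\chi N)$ such indices. Any other index with $\tilde\mu_i<\kappa$ has $s_{T-1}(i)=\sigma_i$, and therefore
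$$\tilde\mu_i\ge-\chi,\qquad\sigma_i\langle\zeta_i,a_{T-1}\rangle\ge-2\kappa. \tag{28}$$

The condition $|\tilde\mu_i|\le f/10$ confines $\zeta_i$ to two slabs of width $f/5$. By Lemma 1, these contain at most $n/4$ points. Hence at least half of $F$ has $\tilde\mu_i\ge f/10$, which proves the first bound in (27).

**(b) *Reduction to a Gaussian integral.*** After the last step in the proof of Lemma 3, continue to query $G$ with the Gram–Schmidt vectors of the first $d$ coordinate vectors. This lengthens the $\zeta_i$ to independent standard Gaussian vectors of dimension $d+T+2$. The same error formula shows that, for head vectors $v$,
$$\big|Gv-(\langle\zeta_i,v\rangle)_i\big|\lesssim\sqrt d\,|v| .$$
Make this replacement in $V_F$ and call the result $V$. Then $|V-V_F|\lesssim\tau$. By (2), any signed sum of $k$ vectors $(\zeta_i,1)$ has norm $\tilde O(k+d)$. In particular, $|V|\lesssim f$.

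Put $\omega=(\omega',\omega_0)=4V/c$ and $\ell(\zeta)=\langle\zeta,\omega'\rangle+\omega_0$. Since $\langle\omega,V\rangle-c|\omega|^2/8=2|V|^2/c$, it suffices to prove
$$\frac1N\sum_{i\in F}\big(\sigma_i\ell(\zeta_i)-\tilde\mu_i\big)\le\frac c8|\omega|^2+o(f^2). \tag{29}$$

Discard the exceptional indices, and also those with $|\ell(\zeta_i)|>|\omega|\log p$. The latter number $\tilde O(\tau N)$ by Lemma 1. By the bounds on signed sums and on negative parts, the discarded indices contribute at most $o(f^2)$ to the left side of (29).

A remaining index with a positive term has $\tilde\mu_i<\kappa$, so it satisfies (28). Its term is therefore at most $\Psi_+(\zeta_i)+\Psi_-(\zeta_i)$, where $\mu_\pm=\pm\langle\zeta,a_T\rangle+\kappa$ and
$$\Psi_\pm=(\pm\ell-\mu_\pm)_+\,1\big\{\mu_\pm\ge-\chi,\ \pm\langle\zeta,a_{T-1}\rangle\ge-2\kappa,\ |\ell|\le|\omega|\log p\big\}.$$
These functions are nonnegative and bounded by $\tilde O(f)$. Their level sets are intersections of five halfspaces. By Lemma 1, their averages over all $N$ indices are within $\tilde O(f\tau)$ of their Gaussian expectations, uniformly in all parameters.

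**(c) *Computing the integral.*** Let $Y=\langle\zeta,a_T\rangle$, and write
$$\langle\zeta,a_{T-1}\rangle=\langle a_{T-1},a_T\rangle Y+\delta'Y',$$
where $Y'$ is standard normal and independent of $Y$. By (26), $\delta'=(1+o(1))\sqrt\varepsilon\,\rho$. On the support of $\Psi_\pm$ we have $|Y|\le2\kappa$, and hence $\pm Y'\ge-O(\sqrt\varepsilon)$.

Since $\omega'$ is a head vector, (26) also gives $\operatorname{Cov}(\ell,Y')=\tilde O(\varepsilon f)$. Thus
$$\ell=\tilde O(f)\,Y+\tilde O(\varepsilon f)\,Y'+\ell',$$
where $\ell'$ is independent of $(Y,Y')$ and $\mathbb E\ell'^2\le|\omega|^2$.

The density of $\mu_\pm$ is at most $c/2$. Integrating first over $\mu_\pm\ge-\chi$ and then over $Y'$ gives
$$\mathbb E\Psi_\pm\le\frac c2\cdot\frac12\,\mathbb E(\pm\ell')_+^2\cdot\frac12+o(f^2).$$
Adding the two signs proves (29), and hence (27).

### 4.4. The trap

Extend $E$ to real vectors $s$, and put $B=\Sigma^{1/2}b(s)$ and $q=1-\bar s^2$. Direct calculation gives $\nabla E(s_t)=2\nu_th_{t+1}/(Nq)$ and
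$$\mathcal D(s',s):=E(s')-E(s)-\langle\nabla E(s),s'-s\rangle=q'\Big|\frac{B'}{q'}-\frac Bq\Big|^2+\frac{|B|^2}{q^2}(\bar s'-\bar s)^2 .$$

Suppose $s$ and $s'$ each differ from $\sigma$ in at most $n$ labels. Then $\bar s,\bar s'=O(f)$ and $|B|=c+o(1)$, so
$$\mathcal D(s',s)=(1+O(f))\big(|B'-B|^2+|B|^2(\bar s'-\bar s)^2\big). \tag{30}$$
If $s$ and $s'$ differ in $k$ labels, (2) shows that the tail contributes
$$4\varepsilon\rho'\,\frac kN\Big(1+\tilde O\big(\sqrt{n/p}\big)\Big) \tag{31}$$
to $|B'-B|^2$. Centering is harmless here, because it changes $G_0^T(s'-s)$ by only $\tilde O(\sqrt{np/N}\,|s'-s|)$. For $k=n$, the error in (31) is $\tilde O(\varepsilon^{7/16}f^2)=o(f^2)$.

Suppose some iterate after time $T$ differs from $\sigma$ in at least $n$ labels. In the first step where this happens, perform the relabellings one at a time. Stop at the first split $s'$ that differs from $\sigma$ on a set $F$ of exactly $n$ labels.

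Each move along the path $s_T,s_{T+1},\dots,s'$ has nonnegative inner product with the gradient at its starting point. The moves contain at least $n$ relabellings in total. Summing (30) and (31) gives
$$E(s')-E(\sigma)\ge4\varepsilon\rho'f-o(f^2).$$
On the other hand, a single expansion at $\sigma$ gives
$$E(s')-E(\sigma)\le-4(1+o(1))X_F+4(\lambda+o(1))|V_F|^2+4\varepsilon\rho'f+o(f^2).$$

The terms $4\varepsilon\rho'f$ cancel. The second bound in (27) then gives $X_F\le(\lambda/2+o(1))X_F+o(f^2)$. Since $\lambda<2$, this contradicts the first bound in (27). So every later iterate differs from $s_T$ in fewer than $n=o(N)$ labels.

**Proposition 3.** *Fix $\lambda\in(1,2)$, $\beta\in(1,4/3)$, $\alpha$ as in (20), and a sufficiently large integer $T$. Take $N=\lfloor p^\beta\rfloor$ Gaussian points with covariance (21). With overwhelming probability, K-means started from a uniformly random direction satisfies, simultaneously for all $t$,*
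$$\operatorname{err}(s_t)=\tfrac12-o(1),\qquad E(s_t)\le\tfrac2\pi+o(1).$$
*This holds simultaneously for any polynomial number of such starts. On the same data, PDDP has $\operatorname{err}=o(1)$ and gain $2\lambda/\pi+o(1)$.*

*Proof.* For $t\le T$, Subsection 4.1 gives $a_t(1)=o(1)$ and $\theta_t=o(1)$. Lemmas 1 and 2 then give both estimates. Later iterates differ from $s_T$ in $o(N)$ labels, which changes $\operatorname{err}$ and $E$ by $o(1)$. A union bound handles the restarts, and Proposition 1 handles PDDP. ∎

### 4.5. K-means versus PDDP: concluding remarks

For Gaussian data with a fixed ratio $\lambda_1/\lambda_2\in(1,2)$, the comparison is as follows.

- PDDP needs only $N/p\to\infty$, and refining its result by K-means preserves this.
- K-means started from a uniformly random direction has worst-case sample size exponent exactly $4/3$. Below that exponent it can lose almost half of the gain of PDDP, when the ratio is close to 2.
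- The two practical recommendations of [10], restarting and initializing by PDDP, therefore have different worst-case exponents: $4/3$ for polynomially many restarts, and 1 for PDDP initialization.

The bound $N_*$ also has the right exponent at intermediate values. For $\alpha\in[2/3,1)$, the spectra (21) have $N_*=O(p^{2-\alpha})$ for every $\varepsilon\le1$, while (20) allows $\beta$ arbitrarily close to $2-\alpha$.

We have not proved the lower bound for $\lambda_1/\lambda_2\ge2$, nor that $N_*$ is necessary for each individual spectrum. Non-Gaussian data and data-dependent random starts are not covered, and the logarithmic powers have not been optimized.

## References

[1] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory* **57** (2011), 764–785.

[2] D.L. Boley, Principal Direction Divisive Partitioning, *Data Mining and Knowledge Discovery* **2** (1998), 325–344.

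[3] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* **325** (2014), 333–366.

[4] K. Chaudhuri, S. Dasgupta and A. Vattani, Learning mixtures of Gaussians using the k-means algorithm, arXiv:0912.0086, 2009.

[5] R.M. Dudley, Central limit theorems for empirical measures, *Ann. Probab.* **6** (1978), 899–929.

[6] R.R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory, The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it, arXiv:2602.09936, 2026.

[7] G. Li, W. Fan and Y. Wei, Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization, *Proc. Natl. Acad. Sci. USA* **120** (2023).

[8] Y. Lu and H.H. Zhou, Statistical and computational guarantees of Lloyd's algorithm and its variants, arXiv:1612.02099, 2016.

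[9] S. Oymak and M. Soltanolkotabi, Toward moderate overparameterization: global convergence guarantees for training shallow neural networks, *IEEE J. Sel. Areas Inform. Theory* **1** (2020), 84–105.

[10] S.M. Savaresi and D.L. Boley, A comparative analysis on the bisecting K-means and the PDDP clustering algorithms, *Intelligent Data Analysis* **8** (2004), 345–362.

[11] D. Silva-Sánchez and R.R. Lederman, An observation on Lloyd's k-means algorithm in high dimensions, arXiv:2506.14952, 2025.

[12] M. Telgarsky and A. Vattani, Hartigan's method: k-means clustering without Voronoi, *Proc. AISTATS*, 2010.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] Y. Wu and H.H. Zhou, Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations, *Math. Stat. Learn.* **4** (2021), 143–220.

[15] T. Zhang, Phase retrieval by alternating minimization with random initialization, arXiv:1812.01255, 2018.
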